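# Doubly and Triply Exponential Lower Bounds for Learning Optimal Stationary Control with Control-Dependent Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— This brief asks how long it can take to learn a controller for a linear system with control-dependent noise. We construct $n$-dimensional plants with bounded coefficients, controllability index three, full-rank additive noise, one scalar control-dependent noise, and one unknown entry in the state matrix. All are mean-square stabilizable, but their optimal cost is doubly exponential in $n$. Any learner that stabilizes each of them with probability $1/2$ needs doubly exponential effort, measured as time plus input and injected-noise energy, and doubly exponential effort suffices. The approximate dynamic programming (ADP) algorithm of Jiang and Jiang is slower by a further exponential. We start it from an explicit stabilizing gain, with any noise design that is not extremely ill conditioned and any evaluation interval between a doubly and a triply exponential length. With probability $0.99$, its first cost matrix is far from the true one, and either has a negative eigenvalue or produces a destabilizing policy.**

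***Index Terms*— Approximate dynamic programming, control-dependent noise, lower bounds, mean-square stabilization, sample complexity.**

## I. Introduction

ADP improves a feedback policy using costs measured along the state trajectory. Jiang and Jiang [1] applied this idea to Kleinman's stationary control problem [2], in which the input also scales a noise term. Their algorithm starts from a stabilizing gain, injects periodic additive noise, and averages the measured cost over an interval. Its accuracy guarantee holds for sufficiently long intervals, with no estimate of the length.

Later work treats more general noise. Pang and Jiang [3] prove convergence of a least-squares policy iteration under a fourth-moment assumption. Coppens and Patrinos [4] give sample bounds with plant-dependent constants, and Cao *et al.* [5] construct the initial stabilizing gain.

The strongest dimension-dependent lower bounds we know for learning to stabilize are singly exponential, and they concern discrete-time plants without multiplicative noise. Tsiamis *et al.* [6] use degenerate noise and a large controllability index. Zeng *et al.* [7] allow full-rank noise, again with a large index. Chen and Hazan [8] prove an exponential start-up cost.

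We show that the model of [1] is much harder, already with controllability index three. For one explicit family of plants, we prove the following.

1. The optimal cost is doubly exponential in the dimension. For a member with half-integer data, every rational stabilizing gain has exponentially many bits (Theorem 1).
2. Learning a stabilizing gain takes doubly exponential effort, and this order is attained. If a stabilizing gain is supplied, the lower bound persists for approximating the optimal cost with high confidence (Theorem 2).
3. From an explicit stabilizing gain, and under a mild condition on the injected noise, the policy evaluation of [1] still fails at triply exponential interval lengths (Theorem 3).

These are worst-case results. The plants use an exact balance between drift and noise, and nothing is claimed for generic data.

Several ingredients are known. Repeated squaring goes back to Khachiyan's semidefinite program; see [9]. It was recently used to force exponentially long gains in static *output* feedback [10], [11], whereas here the whole state is measured. Our two-dimensional building block is a balanced all-pass realization [12]. The reduction from simultaneous stabilization to hypothesis testing follows [6], [7]. Heavy tails caused by multiplicative noise are classical [13].

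Section II states the problem and defines the plants. Section III proves the bounds, Section IV evaluates them numerically, and Section V concludes.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change from line to line. "Large $N$" means larger than an absolute constant.

## II. Problem Formulation and Preliminaries

As in [1], consider

$$dx=(Ax+Bu)\,dt+Fu\,dv+D\,dw,\qquad x(0)=0, \tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $v\in\mathbb R$, $w\in\mathbb R^n$ are independent Brownian motions. We take $D=I$ and the running cost $|x|^2+|u|^2$. For $u=-Kx$, put $A_K=A-BK$ and

$$\mathcal L_K(P)=A_K^TP+PA_K+K^TF^TPFK.$$

We also let $\mathcal L_K$ act on the quadratic form $x^TPx$. It then gives the drift of that form without the additive noise.

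A gain is *stabilizing* if it is mean-square stabilizing. We use the following standard facts [2], [14]. A gain $K$ is stabilizing if and only if $\mathcal L_K(P)<0$ for some $P\ge0$, which is an open condition. In that case $A_K$ is Hurwitz, $-\mathcal L_K^{-1}$ preserves the semidefinite order, and the equations

$$\mathcal L_K(P_K)=-I-K^TK,\qquad A_KX+XA_K^T+FKXK^TF^T+I=0 \tag{2}$$

have unique positive definite solutions. The steady-state cost is $J(K)=\operatorname{tr}P_K=\operatorname{tr}(X+KXK^T)$. We set $J(K)=\infty$ for other gains, and $J^*=\inf_KJ(K)$.

We identify a row vector $k$ with the signal $kx$, and write $\langle k,k'\rangle=kXk'^T$ and $\|k\|_X^2=\langle k,k\rangle$. For a vector of signals, $\|\cdot\|_X^2$ is the sum over components. The *balance* of $x^TPx$ is the identity $\operatorname{tr}(X\mathcal L_K(P))+\operatorname{tr}P=0$, which follows from (2).

### A. The Plants

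Fix $N\ge4$ and put

$$M=2^{2^N},\qquad \epsilon=5M^{-1/2},\qquad H=\begin{bmatrix}1/2&1\\-1&0\end{bmatrix}.$$

With $e_1,e_2$ the standard basis of $\mathbb R^2$,

$$H+H^T=e_1e_1^T,\qquad He_2=e_1. \tag{3}$$

The state consists of $r_1,\dots,r_N,g_1,\dots,g_{N-1},y\in\mathbb R^2$ and $z\in\mathbb R$. The inputs are $\alpha_i,\beta_i,\gamma_i$ for $1\le i\le N$. Thus $n=4N+1$ and $m=3N$. We use the conventions $\alpha_0=5\gamma_1$ and $\gamma_{N+1}=0$. Omitting the additive noise from the display, the plant is

$$\begin{aligned}
dr_i&=(Hr_i+e_1\gamma_i)\,dt+(e_1\gamma_{i+1}+e_2\beta_i)\,dv, &&1\le i\le N,\\
dg_i&=(Hg_i+e_1(\alpha_i+\beta_i))\,dt+(e_1\alpha_i+e_2\alpha_{i-1})\,dv, &&1\le i<N,\\
dy&=(Hy+e_1z)\,dt+e_2\alpha_{N-1}\,dv,\\
dz&=(-\theta z+\alpha_N+\beta_N)\,dt+(\alpha_N-\alpha_{N-1})\,dv.
\end{aligned} \tag{4}$$

The only unknown is $\theta\in[1/2,1]$. All other coefficients lie in $\{0,\pm1,1/2,5\}$, and $\|A\|,\|B\|,\|F\|\le C$. The pair $(A,B)$ splits into controllable blocks of sizes two and three.

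Define $g_N=(H+\theta I)y+e_1z$. The change of variables $(y,z)\mapsto(g_N,z)$ and its inverse are uniformly bounded. Put $\theta_i=1$ for $i<N$ and $\theta_N=\theta$. By (3), for every $i\le N$,

$$dg_i=(Hg_i+e_1(\alpha_i+\beta_i))\,dt+(e_1\alpha_i+\theta_ie_2\alpha_{i-1})\,dv, \tag{5}$$

again omitting additive noise. Write $\eta_i=e_1^Tg_i$ and $\zeta_i=e_1^Tr_i$.

*Remark 1:* If $F$ is replaced by zero, no learning is needed. Let $P>0$ solve $A^TP+PA-PBB^TP+2I=0$ for $\theta=1$. The unknown term lies in the range of $B$, and completing a square shows that $K=B^TP$ satisfies $A_K^TP+PA_K\le-I$ for all $\theta\in[1/2,1]$.

### B. Learners and the ADP Algorithm

*Definition 1:* A *learner* knows the family (4) but not $\theta$. On an interval $[0,T]$ it chooses the input $u(t)$ and injects extra noise $G(t)\,dw'$, where $w'$ is an independent Brownian motion. Its choices may depend causally on $x$, $v$, $w'$, and private randomness, provided the closed loop is well posed for each $\theta$. At time $T$ it returns a gain $\hat K$. Its *effort* is

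$$\mathcal E=T+\sup_\theta\mathbb E_\theta\int_0^T\left(|u|^2+\|G\|_F^2\right)dt.$$

The supremum is over the parameters under consideration. The learner pays nothing for the size of the state, and it need not keep the plant stable.

The algorithm of [1] replaces $D$ by a periodic matrix $D(t)$ that is constant on each of $n(n+1)/2$ phases. We assume that the phases cover the period, as they do in the example of [1]. Put $W(t)=D(t)D(t)^T$.

The first iteration applies a stabilizing gain for a time $\tau$, which is a whole number of periods. It then solves for a symmetric matrix $\hat P$ from one equation per phase:

$$\sum_{[s,s']}\Big(x(s)^T\hat Px(s)-x(s')^T\hat Px(s')+\int_s^{s'}\operatorname{tr}(\hat PW)\,dt\Big)=\sum_{[s,s']}\int_s^{s'}(|x|^2+|u|^2)\,dt. \tag{6}$$

The sums run over the occurrences of that phase in $[0,\tau]$. The updated gain is

$$\hat K=(I+F^T\hat PF)^{-1}B^T\hat P. \tag{7}$$

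When $\hat P$ is the exact cost matrix, (7) is stabilizing [2]. We measure the conditioning of the noise design by

$$\omega=\lambda_{\min}(\bar W)\big/\max_t\operatorname{tr}W(t),$$

where $\bar W$ is the average of $W(t)$ over a period.

## III. Lower Bounds for Optimal Stationary Control

### A. The Optimal Cost

The input $\alpha_i$ creates just enough noise that it cannot stabilize $g_i$ alone. It needs help from $\beta_i$, and the states $r_i$ limit how much help is available. The next lemma shows that this squares the signal at each stage.

*Lemma 1:* Let $K$ stabilize (4). Put $a=\|\alpha_N\|_X$ and $\nu=\alpha_N+\beta_N+\eta_N$. Then $a\ge M/2$. Moreover, $\nu$ and every input other than $\alpha_N$ have norm at most $\epsilon a$.

*Proof:* By (3), the balance of $|r_i|^2$ is

$$\|\gamma_i\|_X^2=\|\gamma_i+\zeta_i\|_X^2+\|\gamma_{i+1}\|_X^2+\|\beta_i\|_X^2+2.$$

Hence $\rho:=\|\gamma_1\|_X\ge1$, and all $\beta_i$ and $\gamma_i$ have norm at most $\rho$.

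The balance of $|g_i|^2$ gives

$$\|\eta_i\|_X^2+2\langle\eta_i,\alpha_i+\beta_i\rangle+\|\alpha_i\|_X^2+\theta_i^2\|\alpha_{i-1}\|_X^2\le0.$$

Complete the square and put $a_i=\|\alpha_i\|_X/\rho$. Then

$$\|\alpha_i+\beta_i+\eta_i\|_X^2+\theta_i^2\rho^2a_{i-1}^2\le\|\beta_i\|_X^2+2\langle\alpha_i,\beta_i\rangle\le\rho^2(1+2a_i). \tag{8}$$

Since $a_0=5$ and $a_i\ge(a_{i-1}^2-1)/2$ for $i<N$, induction shows that $a_0,\dots,a_{N-1}$ increase and satisfy $a_i\ge2\cdot2^{2^i}+1$. For $i=N$, (8) gives

$$a_N\ge\tfrac12\left(a_{N-1}^2/4-1\right)\ge M/2.$$

Thus $a=\rho a_N\ge M/2$.

For $i=N$, the right side of (8) is at most $3a^2/a_N\le6a^2/M$. Therefore $\|\nu\|_X^2\le6a^2/M$ and $\|\alpha_{N-1}\|_X^2\le24a^2/M$. Every remaining input has norm at most $\|\alpha_{N-1}\|_X$. ∎

Stabilizing gains nevertheless exist. Let $\kappa_i=2^{-2^{i+2}}$, so that $\kappa_1=2^{-8}$, $\kappa_{i+1}=\kappa_i^2$, and $\kappa_N=M^{-4}$. Define $K_\theta$ by

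$$\alpha_i=-\eta_i,\qquad\beta_i=-\kappa_i\eta_i,\qquad\gamma_i=-\zeta_i. \tag{9}$$

*Lemma 2:* The gain $K_\theta$ stabilizes the plant with parameter $\theta$, and its cost matrix satisfies $cI\le P_{K_\theta}\le CM^8I$.

*Proof:* Write $K=K_\theta$ and $\mathcal L=\mathcal L_K$, and set $\zeta_{N+1}=0$. From (3)–(5),

$$\mathcal L|r_i|^2=-\zeta_i^2+\zeta_{i+1}^2+\kappa_i^2\eta_i^2,\qquad \mathcal L|g_i|^2=-2\kappa_i\eta_i^2+\theta_i^2\alpha_{i-1}^2. \tag{10}$$

Let

$$V_0=\sum_i\left(\tfrac12+\tfrac i{2N}\right)|r_i|^2+2\sum_i\kappa_i|g_i|^2.$$

In $\mathcal LV_0$, the coefficient of $\eta_i^2$ is at most $-4\kappa_i^2+\kappa_i^2+2\kappa_i^2$. The coefficient of $\zeta_i^2$ is $-1/(2N)$ for $i\ge2$, and it is smaller for $i=1$ because $50\kappa_1<1/2$. Hence

$$\mathcal LV_0\le-\frac1{2N}\sum_i\zeta_i^2-\sum_i\kappa_i^2\eta_i^2. \tag{11}$$

The matrix $A_K$ is block diagonal. Its $2\times2$ blocks have the form $H-te_1e_1^T$ with $t\in[1,2]$. In the coordinates $(g_N,z)$, its last block is triangular, with one such block and $-\theta$ on the diagonal. These blocks lie in fixed compact sets of Hurwitz matrices. So $A_K^TS+SA_K=-I$ has a block diagonal solution with $0<S\le CI$.

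Put $\Sigma=\sum_i(\zeta_i^2+\eta_i^2)$. Since $|u|^2\le2\Sigma$,

$$\mathcal L(x^TSx)\le-|x|^2-|u|^2+C\Sigma. \tag{12}$$

By (11) and (12), $\mathcal L(x^TSx+CM^8V_0)\le-|x|^2-|u|^2$. This proves stability and the upper bound.

Finally, (2) gives $2x^TP_KA_Kx\le-|x|^2$. Since $\|A_K\|\le C$, we have $|P_Kx|\ge c|x|$ for all $x$, which is the lower bound. ∎

*Theorem 1:* For all $N\ge4$ and $\theta\in[1/2,1]$,

$$M^2/4\le J^*\le CnM^8.$$

For $\theta=1$, the numerators and denominators of any rational stabilizing gain have at least $c\,2^N/n^2$ binary digits in total.

*Proof:* The cost bounds follow from Lemmas 1 and 2. Suppose a stabilizing gain has $b$ digits in total, so that $b\ge mn$. After clearing denominators, the first equation in (2) is a nonsingular integer system in $n^2$ unknowns with coefficients at most $2^{Cb}$. Cramer's rule gives $J(K)\le2^{Cbn^2}$. Compare this with $J(K)\ge M^2/4$. ∎

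*Remark 2:* The cost of a stabilizable plant with bounded half-integer data cannot exceed doubly exponential size. The equation $\mathcal L_K(LL^T)=-I-K^TK$ has degree four in the $k=n^2+mn$ entries of $(K,L)$. A nonempty real algebraic set of fixed degree in $k$ variables, with integer coefficients of $b$ bits, contains a point of norm at most $2^{b2^{O(k)}}$ [15]. Hence $J^*\le2^{2^{O(n^2+mn)}}$.

### B. Arbitrary Learners

We next show that no gain, however large its entries, works for many values of $\theta$. The first step is that stability forces the closed-loop characteristic polynomial to nearly vanish at $-\theta$. Write $\chi(s,\theta)=\det(sI-A_K)$, with $K$ fixed and $\theta$ the plant parameter.

*Lemma 3:* If $K$ stabilizes the plant with parameter $\theta$, then $|\chi(-\theta,\theta)|\le4\epsilon\,|\chi(\theta,\theta)|$.

*Proof:* Define

$$h=(\theta I-H)^{-1}e_1=\frac{(\theta,-1)^T}{\theta^2-\theta/2+1},\qquad \ell=\frac{z+h^Tg_N}{1+h_1}.$$

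Use $H-e_1e_1^T=-H^T$, $Hh=\theta h-e_1$, and $\theta h_2=-h_1$. Equations (4) and (5) then give, apart from additive noise,

$$d\ell=(-\theta\ell+\nu)\,dt+(\alpha_N-\alpha_{N-1})\,dv. \tag{13}$$

The balance of $\ell^2$ and Lemma 1 yield

$$2\|\ell\|_X^2\ge(1-\epsilon)^2a^2-2\epsilon a\|\ell\|_X.$$

Since $\epsilon<1/10$, this forces $\|\ell\|_X\ge a/2$.

By (2), $\langle k,kA_K\rangle\le0$ for every row $k$. Therefore

$$\|k(A_K+\theta I)\|_X\le\|k(A_K-\theta I)\|_X,\qquad\|k(A_K-\theta I)\|_X\ge\theta\|k\|_X.$$

So the linear map $\mathcal C:k(A_K-\theta I)\mapsto k(A_K+\theta I)$ is a contraction for $\|\cdot\|_X$. By (13), it sends $\ell(A_K-\theta I)$, of norm at least $a/4$, to $\nu$, of norm at most $\epsilon a$.

All singular values of $\mathcal C$ are thus at most one, and the smallest is at most $4\epsilon$. Their product is $|\chi(-\theta,\theta)/\chi(\theta,\theta)|$. ∎

*Lemma 4:* Let $\delta_0=30M^{-1/(2n)}$. No gain stabilizes $n+1$ plants of the family whose parameters are pairwise at least $\delta_0$ apart.

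*Proof:* Suppose that $K$ does, for parameters $t_0<\dots<t_n$. Write

$$\chi(s,\theta)=\chi_0(s)+\theta\chi_1(s),$$

where $\chi_1$ is the principal minor obtained by deleting the row and column of $z$. No input enters the drift of $y$, so $\det(sI-H)$ divides $\chi_1$.

Let $\lambda=(1+\mathrm i\sqrt{15})/4$, an eigenvalue of $H$. Then $\chi(\lambda,\theta)=\chi_0(\lambda)$ for every $\theta$. This number is nonzero because $\chi(\cdot,t_0)$ is Hurwitz.

Every root $s$ of $\chi(\cdot,t_j)$ has $|\lambda-s|>1/4$. Also $|t_j-\lambda|^2\le3/2$. Hence $|t_j-s|\le6|\lambda-s|$, and multiplying over the roots gives

$$|\chi(t_j,t_j)|\le6^n|\chi_0(\lambda)|.$$

The polynomial $\phi(t)=\chi_0(-t)+t\chi_1(-t)$ has degree at most $n$, and $\phi(-\lambda)=\chi_0(\lambda)$. By Lemma 3,

$$|\phi(t_j)|\le4\epsilon\,6^n|\phi(-\lambda)|,\qquad 0\le j\le n.$$

Apply Lagrange interpolation at $-\lambda$, using $|\lambda+t_j|\le2$, and divide by $|\phi(-\lambda)|$. This gives

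$$1\le4\epsilon\,6^n\sum_{j=0}^n\frac{(2/\delta_0)^n}{j!\,(n-j)!}=\frac{4\epsilon}{n!}\Big(\frac{24}{\delta_0}\Big)^n=\frac{20\,(4/5)^n}{n!}<1,$$

a contradiction. ∎

*Theorem 2:* For large $N$, the following statements hold.

1. A learner that returns a stabilizing gain with probability at least $1/2$ for every $\theta\in[1/2,1]$ has $\mathcal E\ge cM^{1/n}/n^2$.
2. For every $\Lambda\ge1$ there are a set $\Theta$ of $n+1$ parameters and a gain $K_0$ that stabilizes all of them, with the following property. A learner that knows $\Theta$ and $K_0$, and achieves $J(\hat K)\le\Lambda J^*$ with probability at least $1-1/(2n+2)$ for each $\theta\in\Theta$, has $\mathcal E\ge cM^{1/n}/n^4$.
3. Some learner with $\mathcal E\le CM^{16}$ returns a stabilizing gain with probability at least $0.99$ for every $\theta\in[1/2,1]$.

In particular, the least effort $\mathcal E^*$ for the task in 1) satisfies

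$$\log_2\log_2\mathcal E^*=n/4+O(\log n).$$

*Proof:* The proof has four steps.

*Step 1: Information.* We may assume that $\mathcal E$ is finite. Since $\theta\ge1/2$, the drift of $z^2$ is at most

$$-z^2/2+6|u|^2+1+\|G\|_F^2.$$

Itô's formula, with localization, gives $\mathbb E_\theta\int_0^Tz^2dt\le12\mathcal E$.

Changing $\theta$ changes only the drift of $z$, and this coordinate has its own unit Brownian noise. By Girsanov's theorem, the relative entropy between the laws of the observations under $\theta$ and $\theta'$ is

$$\tfrac12(\theta-\theta')^2\,\mathbb E_\theta\int_0^Tz^2dt.$$

Pinsker's inequality gives, for any event $E$ determined by the observations,

$$|\mathbb P_\theta(E)-\mathbb P_{\theta'}(E)|\le|\theta-\theta'|\sqrt{3\mathcal E}. \tag{14}$$

*Step 2: Statement 1).* Take $t_j=1/2+j\delta_0$ for $0\le j<4n$. For large $N$ we have $4n\delta_0\le1/2$, so these parameters are admissible. By Lemma 4, each gain stabilizes at most $n$ of them.

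Hence, for some $j$, the event that $\hat K$ stabilizes plant $t_j$ has probability at most $1/4$ under $t_0$. It has probability at least $1/2$ under $t_j$. By (14),

$$\mathcal E\ge\frac1{768\,n^2\delta_0^2}. \tag{15}$$

*Step 3: Statement 2).* Let $\Theta_\delta=\{1/2+j\delta:0\le j\le n\}$. Let $\mathcal D$ be the set of $\delta\in(0,\delta_0]$ for which one gain stabilizes all of $\Theta_\delta$. Lemma 2 and openness show that $\mathcal D$ is nonempty. Lemma 4 and openness show that $\delta^*=\sup\mathcal D$ does not belong to $\mathcal D$.

We claim that, for some $\delta\in\mathcal D$, no gain satisfies $J(K)\le\Lambda J^*$ on all of $\Theta_\delta$. Otherwise, choose such gains along a sequence in $\mathcal D$ tending to $\delta^*$. Their cost matrices are bounded, by Theorem 1. The gains are bounded too, because (2) implies

$$\|K\|^2\le2\|P_K\|\left(\|A\|+\|B\|\|K\|\right).$$

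Pass to a convergent subsequence. For each parameter in $\Theta_{\delta^*}$, the limiting gain has a positive semidefinite solution of the first equation in (2). It therefore stabilizes all of $\Theta_{\delta^*}$, a contradiction.

Take $\Theta=\Theta_\delta$ for this $\delta$, and let $K_0$ be a common stabilizing gain. Every output fails the cost requirement for some member of $\Theta$. So, for some $t\in\Theta$, the event of failure on plant $t$ has probability at least $1/(n+1)$ under $\theta=1/2$. Under $\theta=t$ it has probability at most $1/(2n+2)$. Now (14) gives $1/(2n+2)\le n\delta_0\sqrt{3\mathcal E}$.

*Step 4: Statement 3).* Use $u=0$ and $G=0$, so that $dz=-\theta z\,dt+dw_z$. Let $\hat\theta$ be the projection of $-\int_0^Tz\,dz\big/\int_0^Tz^2dt$ onto $[1/2,1]$. We have $\mathbb Ez(t)^2\le1$ and

$$|\hat\theta-\theta|\le\frac{\big|\int_0^Tz\,dw_z\big|}{\int_0^Tz^2dt},\qquad 2\theta\int_0^Tz^2dt=T-z(T)^2+2\int_0^Tz\,dw_z.$$

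Chebyshev's inequality gives $|\hat\theta-\theta|\le C/\sqrt T$ with probability at least $0.99$, once $T\ge C$.

Return $K_{\hat\theta}$, and let $P$ be its cost matrix for the plant $\hat\theta$. For the true plant,

$$\mathcal L_{K_{\hat\theta}}(P)\le\left(-1+2|\hat\theta-\theta|\,\|P\|\right)I.$$

By Lemma 2, this is negative definite when $T$ is a sufficiently large constant times $M^{16}$. ∎

### C. The ADP Algorithm

Under $K_\theta$, the expected cost is at least $M^2/4$. Almost all of it comes from rare excursions, and a time average misses them unless $\log\tau$ is very large. The next lemma makes this precise.

*Lemma 5:* Apply $K_\theta$ to (4) with additive noise $D(t)\,dw$, where $D(t)$ is deterministic and $\operatorname{tr}W(t)\le1$. For large $N$ and any $\tau\ge M^{17}$, with probability at least $0.99$,

$$\bar J:=\frac1\tau\int_0^\tau(|x|^2+|u|^2)\,dt\le(C\log\tau)^N,\qquad|x(\tau)|^2\le\tfrac12M^{-1/20}\tau. \tag{16}$$

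*Proof:* We first truncate the state and then bound the amplification in each block.

*Step 1: Truncation.* Put $P=P_{K_\theta}$ and $V=x^TPx$. The drift of $V$ is at most $-V/\|P\|+\|P\|$, so $\mathbb EV(t)\le\|P\|^2$. By Lemma 2, $\mathbb E|x(\tau)|^2\le CM^{16}$. Thus the second inequality in (16) fails with probability at most $CM^{-19/20}$.

Let $\sigma$ be the smaller of $\tau$ and the first time that $|x|=\tau$. Since $\mathbb EV(\sigma)\le\|P\|\tau$,

$$\mathbb P(\sigma<\tau)\le CM^8/\tau\le CM^{-9}.$$

Put $L=3\log\tau$. Up to time $\sigma$, we have $1+|g_i|^2\le e^L$ for every $i$. All integrals in Steps 2 and 3 are over $[0,\sigma]$.

*Step 2: One block.* Fix $i$. Write $s=|g_i|^2$, $\eta=\eta_i$, and $\xi=\theta_i\alpha_{i-1}$, and put

$$Y_i=\mathbb E\int\eta^2dt,\qquad U_i=\tau+\mathbb E\int\xi^2dt,\qquad Z=\mathbb E\int(1+s)\,dt.$$

We show that $Y_i\le CLU_i$. By (5) and (10), the drift of $s$ is at most $\xi^2+C$, and its $dv$ coefficient is $2(-\eta^2+\xi\,e_2^Tg_i)$.

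Consider

$$\psi(s)=(L+1)s-(1+s)\log(1+s).$$

On the relevant range, $\psi\ge0$, $0\le\psi'\le L$, and $\psi''=-1/(1+s)$. Also $\psi(0)=0$. Itô's formula, after dropping the nonpositive second-order term from $w$, gives

$$0\le CLU_i-2\,\mathbb E\int\frac{(\eta^2-\xi\,e_2^Tg_i)^2}{1+s}\,dt.$$

Since $2(\eta^2-\xi\,e_2^Tg_i)^2\ge\eta^4-2s\xi^2$, it follows that

$$\mathbb E\int\frac{\eta^4}{1+s}\,dt\le CLU_i.$$

By Cauchy–Schwarz, $Y_i^2\le CLU_iZ$.

Now apply Itô's formula to the quadratic Lyapunov function of the Hurwitz matrix $H-(1+\kappa_i)e_1e_1^T$. The noise entering $g_i$ has intensity at most $\eta^2+\xi^2+C$, so $Z\le C(Y_i+U_i)$. Therefore $Y_i^2\le CLU_i(Y_i+U_i)$, which implies $Y_i\le CLU_i$.

*Step 3: The chain.* The matrix of $V_0$ has norm at most $C$, so (11) gives

$$\mathbb E\int\sum_i\zeta_i^2\,dt\le CN\tau.$$

In particular, $U_1\le CN\tau$. Since $U_{i+1}\le\tau+Y_i$, Step 2 yields $Y_i\le(CL)^iN\tau$. By (12), after enlarging $C$,

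$$\mathbb E\int(|x|^2+|u|^2)\,dt\le C\tau+C\,\mathbb E\int\Sigma\,dt\le(CL)^N\tau.$$

Markov's inequality and Step 1 prove (16). ∎

An underestimated cost matrix need not in general produce a bad policy. For these plants it does.

*Lemma 6:* For large $N$, if $0\le\hat P\le M^{1/9}I$, then the gain (7) does not stabilize (4).

*Proof:* Put $\mu=M^{1/9}$ and $K=\hat K$, so that $\|K\|\le C\mu$. Suppose that $K$ is stabilizing, and use the notation of Lemma 1.

The eigenvalues of $A$ are $\lambda,\bar\lambda,-\theta$, and no two of them sum to zero. So $A^TS'+S'A=I$ has a symmetric block diagonal solution with $\|S'\|\le C$. The balance of $x^TS'x$ and Lemma 1 give

$$\|x\|_X^2\le C\left(\|u\|_X^2+n\right)\le Ca^2.$$

Let $f\in\mathbb R^n$ be the coordinate vector of $z$, and let $j\in\mathbb R^m$ be that of $\alpha_N$. Then $Bj=Fj=f$.

Consider any row $k$ with $|k|\le C\mu$ and $\|k\|_X\le\epsilon a$. The balance of $(kx)^2$ gives

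$$\|kFu\|_X^2\le2\|k\|_X\|kA_K\|_X\le C\epsilon\mu^2a^2.$$

By Lemma 1, $kFu$ differs from $(kf)\alpha_N$ by a signal of norm at most $C\mu\sqrt m\,\epsilon a$. Hence $|kf|\le C\mu\sqrt\epsilon$.

Apply this to the row of $\nu$ and to every row of $K$ except that of $\alpha_N$. The row of $\eta_N$ takes the value one on $f$, so

$$|Kf-j|\le C\mu\sqrt{m\epsilon}. \tag{17}$$

Multiply $(I+F^T\hat PF)K=B^T\hat P$ by $j^T$ on the left and by $f$ on the right. This gives

$$j^TKf=f^T\hat PF\,(j-Kf).$$

By (17), the left side tends to one as $N\to\infty$. The right side is at most $C\mu^2\sqrt{m\epsilon}\le C\sqrt m\,M^{-1/36}$, which tends to zero. This is a contradiction. ∎

*Theorem 3:* Let $N$ be large and $\theta\in[1/2,1]$. Run the first iteration of the algorithm of [1] on (4) from the stabilizing gain $K_\theta$, and write $P=P_{K_\theta}$. Suppose that the phases cover the period, that $\omega\ge M^{-1/20}$, and that

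$$M^{17}\le\tau\le\exp\big(M^{1/(20N)}\big)=\exp\big(2^{\,2^N/(20N)}\big). \tag{18}$$

Then, with probability at least $0.99$, every symmetric solution $\hat P$ of (6) satisfies both of the following:

1. $\|\hat P-P\|\ge\frac\omega4\operatorname{tr}P\ge M$.
2. Either $\hat P$ has a negative eigenvalue, or the updated gain (7) is not stabilizing.

*Proof:* Multiplying $D(t)$ by a constant multiplies $x$ by that constant and leaves the solutions of (6) unchanged. We may therefore assume that $\max_t\operatorname{tr}W(t)=1$.

Add the equations (6) over all phases. The boundary terms telescope, giving

$$\operatorname{tr}(\hat P\,\Xi)=\bar J,\qquad\Xi=\bar W-x(\tau)x(\tau)^T/\tau.$$

On the event of Lemma 5, we have $\Xi\ge\frac\omega2I$ and $\operatorname{tr}\Xi\le1$. By (18), we also have $\bar J\le C^NM^{1/20}$.

Since $\operatorname{tr}P\ge M^2/4$ by Theorem 1,

$$\|\hat P-P\|\ge\operatorname{tr}\big((P-\hat P)\Xi\big)\ge\frac\omega2\operatorname{tr}P-\bar J\ge\frac\omega4\operatorname{tr}P\ge M.$$

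If $\hat P\ge0$, then

$$\operatorname{tr}\hat P\le2\bar J/\omega\le2C^NM^{1/10}\le M^{1/9},$$

and Lemma 6 applies. ∎

*Remark 3:* The condition on $\omega$ admits condition numbers up to a doubly exponential size. The theorem is independent of the overall amplitude of the injected noise and of the length of the period. It does not contradict convergence as $\tau\to\infty$. It shows that such convergence can be delayed until a triply exponential time. The learner of Theorem 2, which uses the known structure of the family, finishes before the range (18) begins.

## IV. Numerical Example

The cost bound in Theorem 1, the spacing in Lemma 4, and the effort bound (15) have explicit constants. The following values are computed from those formulas, not by simulation.

| $N$ | States | Inputs | Lower bound on $J^*$ | Spacing $\delta_0$ | Lower bound on $\mathcal E$ |
|---|---|---|---|---|---|
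| 12 | 49 | 36 | $2^{8190}$ | $<8\times10^{-12}$ | $8\times10^{15}$ |
| 14 | 57 | 42 | $2^{32766}$ | $<2\times10^{-42}$ | $10^{77}$ |

Adding eight states raises the lower bound on the effort by more than sixty orders of magnitude. By Remark 1, the same plants with $F=0$ are all stabilized by one known gain.

## V. Conclusion

One scalar control-dependent noise can make learning a stabilizing gain doubly exponentially hard, even with full state measurement, full-rank additive noise, and controllability index three. Thus no algorithm for the model of [1] has a worst-case effort bound that is singly exponential in the dimension over stabilizable plants with these properties. On the same plants, under the conditions of Theorem 3, the cost averaging in [1] loses one more exponential.

We have not determined whether an estimate with a negative eigenvalue can produce a stabilizing update with appreciable probability. It also remains open whether a doubly exponential lower bound can hold for plants that stay stabilizable when $F$ is increased by a fixed factor.
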